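# The Four-Thirds Threshold for Constant-step SGD with Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-series theory of stochastic gradient descent with momentum (SGDM) represents the stationary iterate as a function of past samples. With learning rate $\gamma$ and momentum $\beta$, this representation is known for $\gamma\lesssim(1-\beta)^2$. We show that, for generic smooth strongly convex problems in any dimension, the true boundary is $\gamma\asymp(1-\beta)^{4/3}$. Below it, runs driven by the same samples merge geometrically. Above it, the Lyapunov exponent is positive and such runs decorrelate. On finite data with nondegenerate noise, no stationary causal solution exists above the boundary. Nevertheless, uniqueness of the stationary law, geometric convergence in distribution and the quenched invariance principle persist throughout $\gamma\lesssim1-\beta$. All results apply to ridge logistic regression on almost every data set with at least $4d$ points in dimension $d$.

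## 1 Introduction

On a smooth strongly convex problem, ordinary SGD with a small constant step is a random contraction. Its stationary iterate is therefore a function of past samples, and limit theorems follow from the decay of their influence. Lee, Zummo and Wu (2026) carry this theory over to the heavy-ball method of Polyak (1964) for learning rates $\gamma\lesssim(1-\beta)^2$. They leave open the regime in which $\beta\to1$ as $\gamma\to0$.

The size of the stationary fluctuations is governed by $\eta=\gamma/(1-\beta)$, so the natural range of learning rates is $\gamma\lesssim1-\beta$. We determine which parts of the theory survive in this range. Under the assumptions below, the answer is as follows.

| | $\gamma\le c(1-\beta)^{4/3}$ | $C(1-\beta)^{4/3}\le\gamma\le\eta_0(1-\beta)$ |
|---|---|---|
| Runs with the same samples | merge | separate |
| Stationary causal solution | exists | does not exist |
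| Unique stationary law and quenched CLT | hold | hold |

The exponent has a simple heuristic explanation. In this regime SGDM oscillates with squared amplitude of order $\eta$. On a nonquadratic loss the frequency depends on the amplitude, which shears nearby runs at rate $\eta\sqrt\gamma$ per step. Damping acts at rate $1-\beta$. The two rates balance when $\gamma^{3/2}=(1-\beta)^2$.

### 1.1 Related work

Contraction underlies the analyses of SGD by Dieuleveut, Durmus and Bach (2020) and Li et al. (2026), and of Nesterov's method by Wu (2026). Without contraction, Yu et al. (2021) use minorization, which is unavailable on finite data. Shirokoff and Zaleski (2024) use monotonicity for separable losses without momentum.

Shear-induced chaos has been proved for planar diffusions by Baxendale and Goukasian (2002), Chemnitz and Engel (2022) and Baxendale (2023, 2026). Baxendale (2023) finds the analogous balance of shear and damping for the Hopf normal form. Our instability proof uses the entropy of Furstenberg (1963) and Baxendale (1989). It follows the strategy of Bedrossian, Blumenthal and Punshon-Smith (2022), in which small entropy forces a regularity that is incompatible with shear. We apply this strategy to pairs of discrete-time runs whose noise need not have a density.

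Our ergodic theorem builds on the pseudodifferential method of DeWitt and Dolgopyat (2025), with an overlap count in the spirit of Tsujii (2001). DeWitt and Dolgopyat treat conservative systems that are coexpanding on average. Bénard and Zhang (2026) prove equidistribution near the conservative regime under gap and pinching conditions. Our criterion makes no assumption on Lyapunov exponents and gives a geometric rate from every initial state.

### 1.2 Contributions

(i) We prove geometric moment contraction for $\gamma\le c(1-\beta)^{4/3}$.

(ii) We show that this order is sharp for every generic problem, and we compute the distance between runs beyond it.

(iii) We prove geometric ergodicity and the invariance principle for $\gamma\le\eta_0(1-\beta)$, including the range with no causal solution.

### 1.3 Notations

We write $|\cdot|$ for Euclidean and operator norms, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, $\mathrm{KL}$ for relative entropy and $\mathcal W_1$ for the Wasserstein distance. Unless stated otherwise, positive constants $c,C$ may depend on the losses and the sampling law, but not on $(\gamma,\beta)$. Random initial states are independent of future samples.

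## 2 Momentum as a weakly damped oscillator

Let $(x_k)_{k\in\mathbb Z}$ be i.i.d. For $\theta\in\mathbb R^d$, put $F(\theta)=\mathbb Ef(\theta,x_0)$, $g=\nabla_\theta f$, $G=\nabla F$ and $\tilde g=g-G$. For $\gamma>0$ and $0\le\beta<1$, SGDM is
$$y_k=\beta y_{k-1}-\gamma g(\theta_{k-1},x_k),\qquad\theta_k=\theta_{k-1}+y_k .$$
A *stationary causal solution* is a solution of the form $\theta_k^\circ=H(\dots,x_{k-1},x_k)$, $k\in\mathbb Z$, with $H$ measurable.

Set
$$h=\sqrt\gamma,\qquad\delta=1-\beta,\qquad\varepsilon=\delta/h,\qquad\eta=\gamma/\delta=h/\varepsilon,$$
so that $\eta/\varepsilon=(\gamma/\delta^{4/3})^{3/2}$. With $p_k=y_k/h$ and $D=2d$, the state $Z_k=(\theta_k,p_k)\in\mathbb R^D$ satisfies $Z_k=\Phi_{x_k}(Z_{k-1})$, where
$$\Phi_x(\theta,p)=(\theta+hp^+,p^+),\qquad p^+=p-h\big(\varepsilon p+g(\theta,x)\big).$$
This is an oscillator with energy $\mathcal H=F(\theta)+|p|^2/2$, time step $h$ and friction $\varepsilon$. Write $\mathsf P$ for the transition operator, $Z_k^z$ for the run started at $z$, and $M_k=\partial Z_k/\partial Z_0$.

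**Assumption 2.1 (Global conditions).** Each $f(\cdot,x)$ is smooth and $\mu$-strongly convex. The noise $\tilde g$ and each derivative of $f$ of order at least two are bounded uniformly in $(\theta,x)$.

Let $L$ bound the sample Hessians. Normalize the minimizer of $F$ to $\theta^\star=0$, with $F(0)=0$ and $A=\nabla^2F(0)=\operatorname{diag}(\omega_j^2)$, $\omega_j>0$. The actions are $I_j=(\omega_j^2\theta_j^2+p_j^2)/(2\omega_j)$.

Suppose that $\langle k,\omega\rangle\ne0$ for all $k\in\mathbb Z^d$ with $0<\sum|k_j|\le4$. Birkhoff's theorem (Arnold, 1989, Appendix 7) then gives a local symplectic diffeomorphism $\Psi(z)=z+O(|z|^2)$ with
$$\mathcal H\circ\Psi^{-1}=\langle\omega,I\rangle+\tfrac12\langle I,BI\rangle+O(|z|^5).\tag{1}$$
With subscripts denoting derivatives of $F$ at zero, the twist matrix $B$ has the classical expression (Nielsen, 1951)
$$B_{jl}=\frac{2-\mathbf 1_{j=l}}{8\omega_j\omega_l}\Big[F_{jjll}-\sum_i\frac{F_{jji}F_{lli}}{\omega_i^2}-\sum_{i,\pm}\frac{F_{jli}^2}{\omega_i^2-(\omega_j\pm\omega_l)^2}\Big].\tag{2}$$

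**Assumption 2.2 (Generic minimizer).**

- (G1) $\langle k,\omega\rangle\ne0$ for all $k\in\mathbb Z^d$ with $0<\sum|k_j|\le4$.
- (G2) No entry of $B$ is zero.
- (G3) $S=\operatorname{Cov}g(0,x_0)$ is positive definite.

Conditions (G1) and (G2) exclude only a closed Lebesgue-null set of fourth-order Taylor polynomials.

## 3 Geometric moment contraction below the threshold

**Theorem 3.1 (Contraction).** *Suppose Assumption 2.1 and (G1) hold. There is $c_0>0$ such that, whenever $\gamma\le c_0(1-\beta)^{4/3}$,*
$$\|Z_k^z-Z_k^{z'}\|_2\le C_{R,\gamma,\beta}\,r^k|z-z'|\qquad(|z|,|z'|\le R)$$
*for some $r<1$ and every $R$. There is a unique stationary causal solution. If also $\gamma>\mu(1-\beta)^2/L^2$, one can take $r=1-c(1-\beta)$.*

The order of the last rate is optimal, since $\det M_k=\beta^{dk}$. The proof in Appendix B uses a state-dependent norm that cancels the cubic term of $F$.

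## 4 Chaos above the threshold

**Theorem 4.1 (Instability and decorrelation).** *Suppose Assumptions 2.1 and 2.2 hold. For every $K\ge1$ there are $C_K,\eta_K>0$ such that the following hold whenever*
$$C_K(1-\beta)^{4/3}\le\gamma\le\eta_K(1-\beta).$$

*(i) If $Z_0$ has a bounded, compactly supported density, then*
$$\liminf_{k\to\infty}k^{-1}\mathbb E\log|M_k|\ge K(1-\beta).$$

*(ii) If two runs use the same samples and $(Z_0,Z_0')$ has a bounded, compactly supported density, then*
$$\limsup_{n\to\infty}\Big|\frac1{n\eta}\sum_{k=1}^n\mathbb E\langle\theta_k-\theta_k',A(\theta_k-\theta_k')\rangle-\operatorname{tr}S\Big|\le\frac1K.$$

The initial states in (ii) may be arbitrarily close. A single stationary run has $\mathbb E\langle\theta,A\theta\rangle\sim\frac12\eta\operatorname{tr}S$, so the distance in (ii) is asymptotically that of uncorrelated runs.

In particular, when $K\operatorname{tr}S>1$, the runs fail to merge in probability for Lebesgue-almost every initial pair. Ordinary SGD at step $\eta$ contracts for every sample on the same problems.

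## 5 Limit theory without a causal solution

We measure the joint nondegeneracy of gradient and curvature noise by
$$\sigma(\theta)=\min_{|u|=1,\ |\xi|^2+|\xi'|^2=1}\operatorname{Var}\big(\langle\xi,g(\theta,x_0)\rangle+\langle\xi',\nabla g(\theta,x_0)u\rangle\big).$$

**Assumption 5.1 (Nondegenerate finite data).** The sample $x_0$ takes finitely many values, and $\sigma(\theta)\ge ce^{-C|\theta|^2}$ for all $\theta$.

**Theorem 5.1 (Ergodicity and invariance principle).** *Suppose Assumptions 2.1 and 5.1 hold. There is $\eta_0>0$ such that, for all $\beta\in[0,1)$ and $\gamma\le\eta_0(1-\beta)$, SGDM has a unique invariant law $\pi$. For some $r=r(\gamma,\beta)<1$ and every initial state $z$,*
$$\mathcal W_1(\operatorname{Law}Z_k^z,\pi)\le C_{z,\gamma,\beta}\,r^k$$
*and*
$$\Big(n^{-1/2}\sum_{k\le nt}(\theta_k-\mathbb E_\pi\theta)\Big)_{0\le t\le1}\Rightarrow\big(\Sigma^{1/2}\mathbb B(t)\big)_{0\le t\le1}.$$
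*Here $\mathbb B$ is a standard Brownian motion and $\Sigma=\sum_{k\in\mathbb Z}\operatorname{Cov}_\pi(\theta_0,\theta_k)$.*

*If the bound on $\sigma$ is replaced by the local condition $\sigma(0)>0$, the conclusions hold for $\gamma\le\eta_0(1-\beta)/\log\frac e{1-\beta}$.*

Together, the three theorems locate the boundary of the time-series representation.

**Corollary 5.1 (The four-thirds threshold).** *Under Assumptions 2.1, 2.2 and 5.1, there are $c_0,C_0,\eta_0>0$ such that a stationary causal solution exists if $\gamma\le c_0(1-\beta)^{4/3}$, and none exists if $C_0(1-\beta)^{4/3}\le\gamma\le\eta_0(1-\beta)$.*

In the second range the stationary process is unique in law, but the entire history of samples does not determine its current value.

## 6 Logistic regression

Consider the losses
$$f_i(\theta)=\log(1+e^{-\langle a_i,\theta\rangle})+\tfrac\mu2|\theta|^2,\qquad1\le i\le N,$$
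with the labels absorbed into $a_i\in\mathbb R^d$. Mini-batches of any fixed size are drawn uniformly with replacement.

**Proposition 6.1.** *If $N\ge4d$, then Assumptions 2.1, 2.2 and 5.1 hold for Lebesgue-almost every $(a_1,\dots,a_N)$.*

## 7 Conclusion

For generic strongly convex problems, pathwise forgetting ends at $\gamma\asymp(1-\beta)^{4/3}$, while forgetting in law continues up to $\gamma\asymp1-\beta$.

Our smoothness and bounded-noise conditions are stronger than the moment conditions of Lee, Zummo and Wu. We determine the order of the threshold but not a critical constant, and the rate in Theorem 5.1 is not explicit.

# Appendix

## A Energy estimates

Put $\varepsilon_0=L/\sqrt\mu$. If $\varepsilon\ge\varepsilon_0$, then $\gamma<2\mu(1-\beta)^2/(L^2(1+\beta))$. Under this condition, Lee, Zummo and Wu (2026, Corollary 3.1, Theorem 4.2 and Appendix A.2) prove one-step $L^2$ contraction in a norm, existence and uniqueness of the invariant law and causal solution, and the invariance principle. This gives Theorems 3.1 and 5.1 in that case. The case does not arise in Theorem 4.1.

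We may therefore assume $\varepsilon\le\varepsilon_0$ and $\eta\le\eta_0$, and we decrease $\eta_0$ as needed. Then $h=\varepsilon\eta$ and $\delta=\varepsilon^2\eta$ are small, $h^2=\eta\delta$, and $\delta\le\varepsilon_0h$. Each $\Phi_x$ is a diffeomorphism that multiplies the symplectic form by $\beta$.

Define $W(z)=\mathcal H(z)+a_0\varepsilon\langle\theta,p\rangle$ with a small constant $a_0>0$, so that $W\asymp|z|^2$.

**Lemma A.1.** *There is a function $m_0(z,x)$, centered in $x$ and bounded by $C|z|$, such that*
$$W(\Phi_xz)\le(1-c\delta)W(z)+Ch^2+hm_0(z,x).\tag{3}$$
*Moreover:*

*(i) Each $\Phi_x$ maps $U=\{W<h^{-2}\}$ into $\mathcal K=\{W\le h^{-2}-1\}$. Runs started in a bounded set enter $\mathcal K$ by a deterministic time.*

*(ii) For suitable constants, $V=\exp(c_1W/\eta-C_1)$ satisfies $\mathsf PV\le(1-\kappa)V+\kappa$ with $\kappa\asymp\delta$. Every invariant law is supported in $\mathcal K$ and has $\pi(V)\le1$.*

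*(iii) Each $\Phi_x$ has a globally attracting fixed point.*

*Proof.* We have
$$\Phi_xz=z+h(p,-G-\varepsilon p)-h(0,\tilde g)+O(h^2(1+|z|)).$$
The derivative of $W$ along $(p,-G-\varepsilon p)$ is
$$-\varepsilon(1-a_0)|p|^2-a_0\varepsilon\langle G,\theta\rangle-a_0\varepsilon^2\langle\theta,p\rangle\le-c\varepsilon W.$$
The Hessian of $W$ is bounded, so Taylor's formula gives (3). The error $h^2|z|^2=\eta\delta|z|^2$ is absorbed by the drift.

Young's inequality in (3) gives $W(\Phi_xz)\le(1-c\delta/2)W(z)+C\eta$. Since $\delta h^{-2}=1/\eta$, this proves (i).

For small $c_1$, Hoeffding's lemma and (3) give
$$\mathsf Pe^{c_1W/\eta}\le\exp\big((1-\kappa)c_1W/\eta+C\delta\big),\qquad\kappa=c\delta/2.$$
For a suitable $C_1$, it follows that $\mathsf PV\le V^{1-\kappa}\le(1-\kappa)V+\kappa$. Together with (i), this proves (ii).

For (iii), repeat the proof of (3) with $f(\cdot,x)$, centered at its minimizer, in place of $F$. The last two terms of (3) are then absent. ∎

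## B Proof of Theorem 3.1

Write a tangent vector as $v=(v_\theta,v_p)$, and let $L_0z=(p,-A\theta)$. Differentiation along $(L_0z,L_0v)$ acts on the polynomials that are linear in $z$ and quadratic in $v$. Its eigenvalues have the form $i(\pm\omega_j\pm\omega_k\pm\omega_l)$, and are nonzero by (G1). Hence one such polynomial $Q_1$ has derivative $2\nabla^3F(0)[\theta,v_\theta,v_p]$.

Let $\chi_0$ be a smooth cutoff, equal to one near zero and supported in a small fixed ball. Set
$$Q(z,v)=\langle v_\theta,Av_\theta\rangle+|v_p|^2+2a_0\varepsilon\langle v_\theta,v_p\rangle+\chi_0(z)Q_1(z,v),$$
so that $Q\asymp|v|^2$. Differentiate $Q$ along
$$\dot z=(p,-G-\varepsilon p),\qquad\dot v=(v_p,-\nabla^2F(\theta)v_\theta-\varepsilon v_p).$$
Near zero, the term $-2\nabla^3F(0)[\theta,v_\theta,v_p]$ cancels, leaving
$$\dot Q\le(-c\varepsilon+C\varepsilon|z|+C|z|^2)|v|^2.$$
Away from zero, $\dot Q\le C|v|^2$. Therefore $\dot Q\le(-c\varepsilon+C|z|^2)Q$ everywhere. Taylor's formula now gives
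$$Q(\Phi_xz,D\Phi_x(z)v)\le Q(z,v)\exp\big(-c\delta+Ch|z|^2+Ch^2+hm_1\big),$$
where $m_1$ is bounded and centered in $x$. The remainder is uniform because $Q$ depends on $z$ only inside a fixed ball.

Let $\lambda=C_2/\varepsilon$. By (3) and Hoeffding's lemma, the expected one-step ratio of $Qe^{\lambda W}$ is at most
$$\exp\big(-c\delta+Ch^2+C\lambda h^2+(Ch-c\lambda\delta+C\lambda^2h^2)|z|^2\big).$$
Here
$$\lambda\delta=C_2h,\qquad\lambda h^2=C_2(\eta/\varepsilon)\delta,\qquad\lambda^2h^2=C_2^2(\eta/\varepsilon)h.$$
The hypothesis gives $\eta\le c_0$ and $\eta/\varepsilon\le c_0^{3/2}$. Choosing $C_2$ large and then $c_0$ small makes the ratio at most $e^{-c\delta/2}$. Consequently,
$$\mathbb E_z|M_k|^2\le C\exp(C|z|^2/\varepsilon-c\delta k).$$
Integration along the segment from $z$ to $z'$ proves the contraction bound.

The backward iterates $\Phi_{x_0}\circ\dots\circ\Phi_{x_{-k}}(0)$ are then Cauchy in $L^2$. Their limit defines a causal solution, as in Wu and Shao (2004). Any causal solution has an invariant marginal law, so it lies in $\mathcal K$. The contraction bound then shows that it equals this limit. ∎

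## C Proofs for the chaotic regime

### C.1 Invariant laws with small entropy

Rescale the state to $\hat z=z/\sqrt\eta$. Describe a pair of states as $(\hat z,\hat z')=(\hat z,\hat z+rv)$, where
$$y=(\hat z,r,v)\in\mathcal Y=\mathbb R^D\times\mathbb R\times\mathbb S^{D-1}.$$
A diffeomorphism $\Phi$ of the rescaled space has the smooth lift
$$\Phi^\sharp y=\big(\Phi\hat z,\ r|\bar Mv|,\ \bar Mv/|\bar Mv|\big),\qquad\bar M=\int_0^1D\Phi(\hat z+trv)\,dt.$$
Lifting respects composition. The lifted chain follows two runs when $r\ne0$, and one run with a tangent direction when $r=0$. For an invariant law $\nu$ of this chain, define
$$\mathcal I(\nu)=\mathbb E\,\mathrm{KL}\big((\Phi_{x_0}^\sharp)_*\nu\,\|\,\nu\big).$$

**Proposition C.1.** *Suppose Assumptions 2.1 and 2.2 hold. Take parameters with $\eta_n\to0$ and $\varepsilon_n/\eta_n\to0$, and invariant laws with $\mathcal I(\nu_n)=O(\delta_n)$. Then $(\nu_n)$ is tight, every limit $\nu$ has $\nu(r=0)=0$, and*
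$$\int\langle\hat\theta-\hat\theta',A(\hat\theta-\hat\theta')\rangle\,d\nu_n\to\operatorname{tr}S.$$

*Proof.* Lemma A.1(ii) bounds $\int(e^{c|\hat z|^2}+e^{c|\hat z'|^2})\,d\nu_n$. Thus we may pass to a subsequence that converges, with all moments, to a law $\nu$. We omit the index on the parameters.

Let $\mathcal X_\eta$, $\mathcal X_0$ and $\mathcal X_1$ be the lifted Hamiltonian vector fields of $\mathcal H(\sqrt\eta\,\hat z)/\eta$, $\langle\omega,I\rangle$ and $\frac12\langle I,BI\rangle$, respectively. Since $h/\sqrt\eta=\sqrt\delta$ and $h=o(\sqrt\delta)$, uniformly on compact sets we have
$$\Phi_x^\sharp y=y+h\mathcal X_\eta(y)+\sqrt\delta\,\mathcal N(y,x)+O(\delta).\tag{4}$$
Here $\mathcal N$ is bounded and centered in $x$. Its $\hat p$ component tends to $-g(0,x)$, and its other components tend to zero. The inverse maps also tend to the identity locally uniformly. Invariance of $\nu_n$ therefore gives
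$$\int\mathcal X_\eta\varphi\,d\nu_n=O(\delta/h)=O(\varepsilon),\tag{5}$$
uniformly over $C^2$-bounded functions $\varphi$ with a fixed compact support.

*1. Invariance under two flows.* Since $\mathcal X_\eta\to\mathcal X_0$, equation (5) shows that $\nu$ is invariant under the flow of $\mathcal X_0$.

Now let $\varphi\in C_c^\infty(\mathcal Y)$ satisfy $\mathcal X_0\varphi=0$. The maps $\Psi_\eta(\hat z)=\Psi(\sqrt\eta\,\hat z)/\sqrt\eta$ are symplectic and tend to the identity in $C^\infty_{\rm loc}$. By (1),
$$\mathcal X_\eta(\varphi\circ\Psi_\eta^\sharp)=\eta\,\mathcal X_1\varphi+o(\eta).$$
Insert this in (5) and use $\varepsilon=o(\eta)$ to obtain $\int\mathcal X_1\varphi\,d\nu=0$.

The closure of the flow of $\mathcal X_0$ is a compact group that preserves $\nu$ and commutes with $\mathcal X_1$. Averaging over it removes the restriction $\mathcal X_0\varphi=0$. Thus $\nu$ is also invariant under the flow of $\mathcal X_1$.

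*2. Absolute continuity in $\hat z$.* Fix $e\in\mathbb R^d$. The variable $\langle e,g(0,x_0)\rangle$ is bounded and centered, so Pinsker's inequality gives
$$\Big|\mathbb E\Big[\langle e,g(0,x_0)\rangle\int\varphi\circ\Phi_{x_0}^\sharp\,d\nu_n\Big]\Big|\le C|e|\sqrt{\mathcal I(\nu_n)}\,\sup|\varphi|.$$
Divide by $\sqrt\delta$ and use (4). In the limit,
$$\Big|\int\langle Se,\nabla_{\hat p}\varphi\rangle\,d\nu\Big|\le C|e|\sup|\varphi|.$$
By (G3), this controls every $\hat p$ direction. The flow of $\mathcal X_0$ acts separately on $\hat z$ and $(r,v)$, and its images of these directions span $\mathbb R^D$. The bound therefore holds in every $\hat z$ direction.

It follows that translating $\hat z$ by $u$ changes $\nu$ by $O(|u|)$ in total variation. Hence $\nu$ is the total-variation limit of its mollifications in $\hat z$, and
$$\nu(E)=0\quad\text{if, for each }(r,v),\text{ the section of }E\text{ is Lebesgue-null}.\tag{6}$$

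*3. No mass on the diagonal.* In the coordinates $\zeta_j=(\omega_j\hat\theta_j+i\hat p_j)/\sqrt{2\omega_j}$, we have $I_j=|\zeta_j|^2$. The flow of $\mathcal X_1$ multiplies $\zeta_j$ by $e^{-it(BI)_j}$. Its derivative acts by
$$v_j\mapsto e^{-it(BI)_j}(v_j-it\,s_j\zeta_j),\qquad s=B\,DI(\hat z)v,$$
and preserves $s$.

If $s\ne0$ and all $\zeta_j\ne0$, the tangent vector grows without bound. The value of $s$ at the normalized vector then tends to zero, so the point is not recurrent. By Poincaré recurrence, $\nu$-almost every point with $r=0$ has $s=0$ or some $\zeta_j=0$.

For fixed $v\ne0$, each $s_j=2\sum_lB_{jl}\operatorname{Re}(\bar\zeta_lv_l)$ is a nonzero linear function of $\hat z$, by (G2). Thus (6) gives $\nu(r=0)=0$.

*4. Decorrelation.* For fixed $rv\ne0$, the frequency difference $\Omega_j=(BI(\hat z')-BI(\hat z))_j$ is likewise a nonconstant affine function of $\hat z$. Hence $\Omega_j\ne0$ almost surely.

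The flow of $\mathcal X_1$ multiplies $\zeta_j\overline{\zeta_j'}$ by $e^{it\Omega_j}$. Averaging over $t$ gives $\nu(\zeta_j\overline{\zeta_j'})=0$. The flow of $\mathcal X_0$ gives $\nu(\zeta_j\zeta_j')=\nu(\zeta_j^2)=0$. Therefore
$$\nu(\hat\theta_j\hat\theta_j')=0,\qquad\omega_j^2\,\nu(\hat\theta_j^2)=\nu(\hat p_j^2).$$
Finally, in the original variables,
$$\mathsf P\mathcal H-\mathcal H=-\delta|p|^2+\tfrac12h^2\,\mathbb E|\tilde g(\theta,x_0)|^2+O(h^2|z|^2+h^4).$$
Integrating and dividing by $h^2=\eta\delta$ gives $\nu(|\hat p|^2)=\frac12\operatorname{tr}S$. The same holds for the second run, which completes the proof. ∎

### C.2 Proof of Theorem 4.1

For (ii), let $\Xi_k=(Z_k,Z_k')$. For (i), let $\Xi_k=(Z_k,M_kv_0)$, where $v_0$ is independent and uniform in the unit ball. Let $Y_k\in\mathcal Y$ be the corresponding lifted chain, with $r=0$ in case (i).

In both cases one step acts on $\Xi_k$ by a diffeomorphism with Jacobian $\beta^{2d}$. The differential entropies are finite and satisfy
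$$\operatorname{Ent}(\Xi_k)=\operatorname{Ent}(\Xi_{k-1})+2d\log\beta+\operatorname{MI}(x_k;\Xi_k),$$
where $\operatorname{MI}$ is mutual information. Since $Y_k$ is a function of $\Xi_k$,
$$\operatorname{MI}(x_k;\Xi_k)\ge\mathbb E\,\mathrm{KL}\big((\Phi_{x_0}^\sharp)_*\operatorname{Law}Y_{k-1}\,\|\,\operatorname{Law}Y_k\big).$$

For fixed parameters, $Y_k$ stays in a compact set. Let $\nu$ be a limit of its time-averaged laws along a subsequence. Then $\nu$ is invariant. Joint convexity and lower semicontinuity of relative entropy give, along this subsequence,
$$\mathcal I(\nu)\le4d\delta+\liminf_nn^{-1}\operatorname{Ent}(\Xi_n).\tag{7}$$

In case (ii), $\Xi_n$ stays bounded, so $\mathcal I(\nu)\le4d\delta$. If (ii) failed for every choice of $C_K$ and $\eta_K$, we would obtain laws that satisfy the hypotheses of Proposition C.1 and violate its last conclusion.

In case (i), compare with a density proportional to $(1+|v|)^{-D-1}$ on a bounded set of states. Gibbs' inequality and $|M_n|\ge\beta^{n/2}$ give
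$$\operatorname{Ent}(\Xi_n)\le O(1)+(D+1)\big(\mathbb E\log|M_n|+n\delta\big),$$
where $O(1)$ is independent of $n$. If (i) failed for every choice of constants, (7) would produce laws with $\mathcal I(\nu_n)=O(\delta_n)$ supported on $\{r=0\}$. This again contradicts Proposition C.1. ∎

## D Proofs for the limit theory

### D.1 A spectral criterion

Consider finitely many smooth diffeomorphisms $\Phi_x$ of $\mathbb R^D$, each chosen with positive probability. Suppose they map a bounded open set $U$ into a compact set $\mathcal K\subset U$. For a random word $w$ of length $k$, let $\Phi_w$ be the composition and $M_w=D\Phi_w$.

**Proposition D.1.** *Suppose one of the maps has a globally attracting fixed point. Suppose that, for some $a>0$ and infinitely many $k$, there are smooth functions $\chi_w:\mathbb R^D\to[0,1]$ with*
$$\sup_{z\in U}\mathbb E[1-\chi_w(z)]\le e^{-ak},\tag{8}$$
$$\sup_y\mathbb P(y\in\Phi_wU)\cdot\sup_{z\in U,\,|\xi|=1}\mathbb E\frac{\chi_w(z)}{|\det M_w(z)|\,|M_w(z)^{-\top}\xi|^D}\le e^{-ak}.\tag{9}$$
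*Then there are $s>D/2$, $r<1$ and a unique invariant law $\pi$ on $\mathcal K$ such that*
$$\sup_{\mathcal K}|\mathsf P^k\varphi-\pi(\varphi)|\le Cr^k\|\varphi\|_{H^s}.\tag{10}$$
*The constants may depend on the maps.*

*Proof.* Take cutoffs $b_1,b_2\in C_c^\infty(U)$ with values in $[0,1]$, such that $b_1=1$ on $\mathcal K$ and $b_2=1$ near $\operatorname{supp}b_1$. Put $\tilde{\mathsf P}=b_1\mathsf P$, so that $\tilde{\mathsf P}^k=b_1\mathsf P^k$. Choose $s>D/2$ with $|D\Phi_x|^{2s-D}\le e^{a/2}$ on $U$. For $k$ as in the hypothesis, define
$$T\varphi=\mathbb E[b_1\chi_w\,\varphi\circ\Phi_w].$$

*1. The essential norm of $T$.* Let $\Lambda=(1-\Delta)^{1/2}$, let $C_w$ be composition with $\Phi_w$, and let $U_w=|\det M_w|^{1/2}C_w$, which is unitary on $L^2$. Set
$$B_w=b_2\Lambda^sb_1\chi_wC_w\Lambda^{-s}U_w^{-1}b_2.$$
The kernels of $\Lambda^{\pm s}$ are smooth and rapidly decreasing off the diagonal. Hence $\Lambda^sT\Lambda^{-s}$ differs by a compact operator from $\mathbb E[B_wU_w\mathbf 1_{\Phi_wU}]$.

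This last operator factors through the direct sum of copies of $L^2$, weighted by the word probabilities. The first factor is $u\mapsto(U_w\mathbf 1_{\Phi_wU}u)_w$, whose squared norm is at most $\sup_y\mathbb P(y\in\Phi_wU)$. The second is $\mathcal B:(u_w)\mapsto\mathbb E[B_wu_w]$.

By the change-of-variables and composition rules, $\mathcal B\mathcal B^*=\mathbb E[B_wB_w^*]$ is a classical pseudodifferential operator of order zero with compactly supported kernel. Its principal symbol at $|\xi|=1$ is
$$\mathbb E\big[b_1^2\chi_w^2\,|\det M_w|^{-1}|M_w^{-\top}\xi|^{-2s}\big].$$
The norm of such an operator modulo compact operators is the supremum of the modulus of its principal symbol (Kohn and Nirenberg, 1965). By (9) and the choice of $s$, the essential norm of $T$ on $H^s$ is at most $e^{-ak/4}$.

*2. Interpolation.* Let $J_t=1-e^{t\Delta}$. On $H^s$ these operators are self-adjoint contractions that tend strongly to zero as $t\to0$. Their product with a fixed compact operator therefore tends to zero in norm. For small $t$, with $\Gamma=\max(2,\|\tilde{\mathsf P}\|_{H^s})$, we obtain the following norm bounds.

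| | on $C_0(\mathbb R^D)$ | on $H^s$ |
|---|---|---|
| $TJ_t$ | $2$ | $2e^{-ak/4}$ |
| $(\tilde{\mathsf P}^k-T)J_t$ | $2e^{-ak}$ | $2\Gamma^k$ |

On the real interpolation space $X=(C_0,H^s)_{\alpha,\infty}$, an operator with these two norms equal to $N_0,N_1$ has norm at most $N_0^{1-\alpha}N_1^\alpha$ (Bergh and Löfström, 1976, Theorem 3.1.2). Choose $\alpha\in(0,1)$ with $\alpha\log\Gamma<(1-\alpha)a$. Then $\|\tilde{\mathsf P}^kJ_t\|_X<1$ for a large $k$.

The operator $\tilde{\mathsf P}^ke^{t\Delta}$ is compact from $C_0$ to $H^s$, and $H^s\subset X\subset C_0$. Thus $\tilde{\mathsf P}$ has essential spectral radius less than one on $X$.

*3. Peripheral spectrum.* Let $\tilde{\mathsf P}\varphi=\lambda\varphi$ with $|\lambda|\ge1$ and $\varphi\ne0$. Then $|\varphi|$ has a positive maximum over $\mathcal K$, attained at some $z_0$. Since $\mathsf P$ is an average, $|\lambda|=1$ and $\varphi(\Phi_wz_0)=\lambda^k\varphi(z_0)$ for every word of length $k$.

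Iterating the map with attracting fixed point $z^\dagger$ gives $\lambda=1$ and $|\varphi(z^\dagger)|=\max_{\mathcal K}|\varphi|$. So the eigenspace is one-dimensional, spanned by $b_1$. There is no Jordan block because $\tilde{\mathsf P}$ is a contraction on $C_0$.

Hence $\mathsf P^k\varphi$ converges geometrically on $\mathcal K$ to a constant. An invariant law exists by compactness. Integrating against any such law identifies the constant, which proves uniqueness and (10). ∎

### D.2 Smoothing in a band of frequencies

Return to SGDM under the hypotheses of Theorem 5.1. Put $m=\lceil1/h\rceil$ and
$$R=\max\big(r_0,C\sqrt{\eta\log(1/h)}\big),$$
where $r_0$ is a small constant and $C$ is chosen so that $\{V\le h^{-4}\}\subset\{|z|\le R\}$.

Noise-free runs started in $\{|z|\le2R\}$ stay in $\{|z|\le C'R\}$ for $m$ steps. For small $\eta_0$,
$$\sigma(\theta)\ge h^{1/10}\qquad(|\theta|\le C'R).\tag{11}$$
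Indeed, Assumption 5.1 gives $\sigma\ge ch^{C\eta}$ there. In the local version of the theorem, $h\ge\delta/\varepsilon_0$ gives $\eta\log(1/h)\le C\eta_0$. Then $R=r_0$, and continuity of $\sigma$ suffices.

In this and the next subsection, let $Y_k=(Z_k^z,M_kv)\in\mathbb R^{2D}$.

**Lemma D.1.** *For $|z|\le2R$, $|v|=1$, $h^{-3/5}\le|\xi|\le h^{-2/3}$ and every $J$,*
$$|\mathbb Ee^{i\langle\xi,Y_m\rangle}|\le C_Jh^J.$$

*Proof.* Write the recursion as
$$Y_k=Y_{k-1}+h\bar{\mathcal V}(Y_{k-1})+h\tilde{\mathcal V}(Y_{k-1},x_k),$$
where $\tilde{\mathcal V}=-(h\tilde g,\ \tilde g,\ h\nabla\tilde g\,v_\theta,\ \nabla\tilde g\,v_\theta)$ is centered. For $t\in[0,1]$, define $Y_k^t$ by replacing $\tilde{\mathcal V}$ with $t\tilde{\mathcal V}$.

For $k\le m$ the tangent component stays in a fixed annulus. On this set, $\tilde{\mathcal V}$ and all derivatives of positive order of both fields are bounded.

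*1. The linear term.* We have $\langle\xi,\partial_tY_m^t|_{t=0}\rangle=\sum_{j\le m}L_j$, with independent centered terms
$$L_j=h\langle\lambda_j,\tilde{\mathcal V}(Y_{j-1}^0,x_j)\rangle,$$
where $\lambda_m=\xi$ and $\lambda_{j-1}=(1+hD\bar{\mathcal V}(Y_{j-1}^0))^\top\lambda_j$. Number the four blocks of $\lambda_j$ by superscripts. We claim that, along $Y^0$,
$$h\sum_{j\le m}\big(|\lambda_j^2+h\lambda_j^1|^2+|v_{\theta,j-1}|^2|\lambda_j^4+h\lambda_j^3|^2\big)\ge c|\xi|^2.\tag{12}$$

Otherwise, normalize $|\xi|=1$ and take counterexamples in which $h$ and the left side tend to zero. The interpolated paths $(\lambda,v)$ are uniformly Lipschitz on $[0,1]$, with $|\lambda|$ and $|v|$ bounded above and below. A subsequential limit satisfies
$$\dot\lambda^2=-\lambda^1+\varepsilon\lambda^2,\qquad\dot\lambda^4=-\lambda^3+\varepsilon\lambda^4,\qquad\dot v_\theta=v_p,$$
together with $\lambda^2=0$ and $|v_\theta||\lambda^4|=0$. Thus $\lambda^1=0$. Since $v\ne0$, there is an interval on which $v_\theta\ne0$. On it $\lambda^4=\lambda^3=0$, contradicting $\lambda\ne0$.

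By (11) and (12),
$$\sum_j\operatorname{Var}L_j\ge ch^{11/10}|\xi|^2\ge ch^{-1/10}.$$
Also $|L_j|\le Ch^{1/3}$, so $|\mathbb Ee^{iL_j}|^2\le\exp(-\frac12\operatorname{Var}L_j)$.

Expand $\prod_je^{iL_j}$ by splitting each factor into its mean and centered part. This shows that its orthogonal projection onto sums of functions of at most $l$ samples has squared $L^2$ norm at most
$$(m+1)^l\exp(l-ch^{-1/10}).\tag{13}$$

*2. The nonlinear terms.* We expand the remaining phase in terms of low degree, as in Berkowitz (2018). For all $l\ge1$ and $q\ge2$,
$$\sup_{k\le m,\,t\in[0,1]}\|\partial_t^lY_k^t\|_q\le C_{l,q}h^{l/2}.\tag{14}$$
To prove this, differentiate the recursion $l$ times and use induction. Apart from a linear term with coefficient $O(h)$, there are two contributions at each step.

- The first is $h$ times products of lower derivatives of total order $l$. These terms sum to $O_{L^q}(h^{l/2})$.
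- The second is the martingale difference $lh\,\partial_t^{l-1}[\tilde{\mathcal V}(Y_{k-1}^t,x_k)]$. By Burkholder's inequality, these terms sum to $O_{L^q}(\sqrt m\,h^{(l+1)/2})$.

Gronwall's inequality then gives (14).

Let $\vartheta(t)=\langle\xi,Y_m^t-Y_m^0\rangle-t\sum_jL_j$. By (14),
$$\|\vartheta^{(l)}(t)\|_q\le Ch^{\max(l,2)/2-2/3}\le Ch^{l/6}.$$
Hence $e^{i\vartheta(1)}$ equals the degree-$(l-1)$ Taylor polynomial of $e^{i\vartheta(t)}$ about zero, evaluated at one, up to $O_{L^1}(h^{l/6})$. This polynomial is bounded in $L^2$.

It is also a sum of functions of fewer than $l$ samples. To see this, give step $j$ its own noise amplitude $t_j$. A mixed derivative at zero depends only on the samples whose amplitudes were differentiated.

Cauchy–Schwarz and (13), with $l=6J$, finish the proof. ∎

### D.3 The Jacobian bound

Let $b$ be a smooth cutoff with values in $[0,1]$, equal to one on $\{|z|\le R\}$ and supported in $\{|z|\le2R\}$. Its derivatives can be bounded independently of the parameters. Put $\tau=h^{D+4}$ and
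$$\Pi_\ell=\prod_{0\le j<\ell}\big(b(Z_{jm})+\tau\big).$$

**Lemma D.2.** *For all $z$, $|v|=1$ and $\ell\ge1$,*
$$\mathbb E_z\big[\Pi_\ell\,\det M_{\ell m}\,|M_{\ell m}v|^{-D}\big]\le Ch^{-D}(1+3h^4)^\ell.$$

*Proof.* Consider smooth functions $\psi(z,v)\ge0$ that are homogeneous of degree $-D$ in $v$. Define
$$\mathsf K\psi=\beta^{dm}\,\mathbb E\psi(Y_m),\qquad\operatorname{mass}\psi=\sup_z\int_{\mathbb S^{D-1}}\psi(z,v)\,dv,$$
using normalized surface measure. The map $v\mapsto Mv/|Mv|$ has spherical Jacobian $|\det M||Mv|^{-D}$. Therefore $\operatorname{mass}\mathsf K\psi\le\operatorname{mass}\psi$.

Let $\tilde\psi$ be $\psi$ times a cutoff that equals one at all values of $Y_m$ arising from $|z|\le2R$ and $|v|=1$. The cutoff can have uniformly bounded derivatives and support in $\{|z|\le C(R+1),\ C^{-1}\le|v|\le C\}$.

Put $\rho=h^{3/5}$. Let $\mathsf S$ be convolution on $\mathbb R^{2D}$, at scale $\rho$, with a real Schwartz kernel whose Fourier transform is one on the unit ball. For $|v|=1$, define
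$$\psi^+=b\,\beta^{dm}\,\mathbb E(\mathsf S\tilde\psi)(Y_m)+2h^4,$$
and extend it homogeneously.

Suppose $\operatorname{mass}\psi\le1$. Integrating first in the tangent variable gives $|\nabla^j\mathsf S\tilde\psi|\le C_j\rho^{-D-j}$. All derivatives of $Y_m$ in its starting point are bounded, by Gronwall's inequality. Hence
$$|\nabla^j\psi^+|\le A_j\rho^{-D-j}\qquad(|v|=1,\ j\ge0).\tag{15}$$
The constants $A_j$ do not depend on any smoothness bound for $\psi$. Call $\psi\ge0$ *admissible* if its mass is at most one and it satisfies the bounds (15). Enlarge the $A_j$ so that $|v|^{-D}$ is admissible.

For admissible $\psi$, the Fourier transform of $\tilde\psi$ is bounded by $C_Jh^{-2D}(1+\rho|\xi|)^{-J}$ for every $J$. Compute $\mathbb E(\tilde\psi-\mathsf S\tilde\psi)(Y_m)$ by Fourier inversion, for $|z|\le2R$.

- Frequencies below $h^{-3/5}$ contribute zero.
- Frequencies between $h^{-3/5}$ and $h^{-2/3}$ contribute less than any power of $h$, by Lemma D.1.
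- Higher frequencies also contribute less than any power of $h$, because $\rho|\xi|\ge h^{-1/15}$ there.

The expectation is therefore at most $h^4$ in absolute value. Also $\mathsf K\psi\le C\rho^{-D}\le h^{-D}$ on the sphere. On $|v|=1$ it follows that
$$(b+\tau)\mathsf K\psi\le b\,\mathsf K\psi+h^4\le\psi^+\le\mathsf K\psi+3h^4.$$
Thus $\psi^+/(1+3h^4)$ is admissible. Since $\mathsf K$ is positive, induction bounds $((b+\tau)\mathsf K)^\ell|v|^{-D}$ by $(1+3h^4)^\ell$ times an admissible function. By the Markov property, this is the claim. ∎

### D.4 Proof of Theorem 5.1

We verify Proposition D.1 with $k=\ell m$. Lemma A.1 supplies $U$, $\mathcal K$ and the attracting fixed point.

*1. Rare excursions.* Let $\hat V=1+h^4V$ and $\kappa'=1-(1-\kappa)^m$. Lemma A.1(ii) gives
$$\mathsf P^m\hat V\le\hat V\exp\big(\kappa'h^4-\tfrac12\kappa'\mathbf 1\{V>h^{-4}\}\big).$$
Let $N_\ell$ count the indices $j<\ell$ with $V(Z_{jm})>h^{-4}$. The resulting supermartingale yields
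$$\mathbb P_z(N_\ell\ge4h^4\ell)\le\hat V(z)e^{-\kappa'h^4\ell}.$$
Take a smooth $\phi:\mathbb R\to[0,1]$ that vanishes below $1/2$ and equals one on $[1,\infty)$. Set $\chi_w=\phi(\tau^{-4h^4\ell}\Pi_\ell)$. Since $\Pi_\ell\ge\tau^{N_\ell}$, condition (8) holds for large $\ell$ and some $a=a(\gamma,\beta)>0$.

*2. The second factor in (9).* Let $\mathsf J$ be the standard symplectic matrix. Then $M_k^{-\top}=\beta^{-k}\mathsf JM_k\mathsf J^{-1}$, so
$$(\det M_k)^{-1}|M_k^{-\top}\xi|^{-D}=\det M_k\,|M_k\mathsf J^{-1}\xi|^{-D}.$$
Since $\chi_w\le2\tau^{-4h^4\ell}\Pi_\ell$, Lemma D.2 bounds the second factor in (9) by
$$Ch^{-D}\exp\big(C\ell h^4\log(1/h)\big).\tag{16}$$

*3. The overlap.* The inverse map is
$$\Phi_x^{-1}(\theta,p)=\big(\theta^-,\ (p+hg(\theta^-,x))/\beta\big),\qquad\theta^-=\theta-hp.$$
Write $G^-=G(\theta^-)$. Using $F(\theta)\le F(\theta^-)+h\langle G^-,p\rangle+Lh^2|p|^2/2$, we obtain
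$$\mathbb E\mathcal H(\Phi_{x_0}^{-1}z)-\mathcal H(z)\ge(\delta-Lh^2)|p+hG^-|^2+\tfrac14h^2\,\mathbb E|g(\theta^-,x_0)|^2\ge ch^2.$$
The last step uses $\sigma(0)>0$ and $|G(\theta)|\ge\mu|\theta|$.

On $U$ and its one-step preimages, $0\le\mathcal H\le Ch^{-2}$. By optional stopping, the inverse chain leaves $U$ in expected time at most $Ch^{-4}$. If $y\in\Phi_wU$, then the inverse chain from $y$, driven by the reversed word, stays in $U$ for $k$ steps. The Markov property gives
$$\sup_y\mathbb P(y\in\Phi_wU)\le2e^{-ch^4k}\le2e^{-ch^3\ell}.$$
For small $h$, this decay dominates the growth in (16). Thus (9) holds after decreasing $a$, and (10) follows.

*4. Limit theorems.* Every run enters $\mathcal K$ by a deterministic time, so we may start there. Mollify a $1$-Lipschitz function at scale $t\le1$, cut it off outside $\mathcal K$, and apply (10). This gives
$$\mathcal W_1(\operatorname{Law}Z_k,\pi)\le C_{\gamma,\beta}\big(t+r^kt^{-\lceil s\rceil}\big).$$
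Optimizing in $t$ proves geometric convergence.

For smooth $\varphi$, the series $u=\sum_{k\ge0}\mathsf P^k(\varphi-\pi\varphi)$ converges uniformly on $\mathcal K$, and
$$\sum_{k=1}^n(\varphi(Z_k)-\pi\varphi)=\sum_{k=1}^n\big(u(Z_k)-\mathsf Pu(Z_{k-1})\big)+O(1).$$
The summands on the right are bounded martingale differences. This proves the strong law for smooth functions, and uniform approximation extends it to continuous functions.

Now take $\varphi(z)=\theta$. The conditional covariances of the martingale differences are continuous functions of $Z_{k-1}$, so their averages converge almost surely to a constant matrix. The martingale functional CLT gives the invariance principle. By (10), the stationary autocovariances are summable, which identifies this matrix as $\Sigma$. ∎

### D.5 Proof of Corollary 5.1

Existence is Theorem 3.1. In the second range, suppose a causal solution $Z^\circ$ exists. Its marginal law is invariant and hence equals $\pi$. Define
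$$H_j(x_1,\dots,x_j)=\mathbb E[Z_j^\circ\mid x_1,\dots,x_j],\qquad e_j(z)=\mathbb E|Z_j^z-H_j(x_1,\dots,x_j)|^2.$$
Causality and martingale convergence give $\pi(e_j)\to0$.

Each $e_j$ is continuous. By Theorem 5.1, every run with a bounded initial state satisfies
$$\mathbb E|Z_k-H_j(x_{k-j+1},\dots,x_k)|^2=\mathbb Ee_j(Z_{k-j})\to\pi(e_j).$$
Two such runs with the same samples therefore have $\limsup_k\mathbb E|Z_k-Z_k'|^2\le4\pi(e_j)$ for every $j$. Thus they merge in mean square. This contradicts Theorem 4.1(ii) with $K>1/\operatorname{tr}S$. ∎

## E Proof of Proposition 6.1

Assumption 2.1 is immediate. Mini-batching preserves $F$ and divides $\sigma$ by the batch size, so take batch size one. Write $\ell(t)=\log(1+e^{-t})$.

*1. The noise condition.* If $\sigma(\theta)=0$, then for some $(u,\xi,\xi',c')$ every $a_i$ is a zero of
$$a\mapsto\ell'(\langle a,\theta\rangle)\langle a,\xi\rangle+\ell''(\langle a,\theta\rangle)\langle a,u\rangle\langle a,\xi'\rangle-c'.$$
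Expansion at $a=0$ shows that this analytic function is never identically zero. Its parameters range over a manifold of dimension $4d-1$.

We count dimensions as in Sontag (2002). At each zero, some derivative in $a$, possibly of order zero, vanishes and has nonzero gradient. The pairs of parameters and data in question therefore lie in countably many submanifolds of dimension $4d-1+Nd-N<Nd$. Their projection to data space is null. Thus almost every data set has $\sigma>0$ everywhere, which also gives (G3).

In the variables $e^{\theta_j}$, the function $\sigma$ is definable in the real field with real power functions. Every function of one variable definable in that structure is polynomially bounded at infinity (Miller, 1994). Apply this to
$$T\mapsto\max\{1/\sigma(\theta):T^{-1}\le e^{\theta_j}\le T\text{ for all }j\}.$$
It gives $\sigma(\theta)\ge ce^{-C|\theta|}$, so Assumption 5.1 holds.

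*2. Nonresonance and twist.* The minimizer and the derivatives of $F$ there are analytic in the data. The product of all $\langle k,\omega\rangle$ in (G1) is symmetric and even in each $\omega_j$, so it is a polynomial in $A$.

Express (2) through the spectral projections $\prod_{l\ne j}(A-\omega_l^2)/(\omega_j^2-\omega_l^2)$. Then $\prod_{j,l}\omega_j\omega_lB_{jl}$, multiplied by a power of the preceding product, is a polynomial in the derivatives of $F$. By analyticity, it suffices to find one data set satisfying (G1) and (G2).

Choose $(a_i^0)$ so that its second-moment matrix is diagonal with rationally independent entries $s_j$, and so that $a_1^0$ has no zero coordinate. Take $a_i=ta_i^0$ and let $t\to0$. The minimizer is $O(t)$, the eigenvectors of $A$ converge to the coordinate axes, and
$$\omega_j=\sqrt\mu+\frac{t^2s_j}{8\sqrt\mu}+O(t^4).$$
Thus (G1) holds for small $t>0$. Moreover, $\nabla^3F=O(t^5)$ at the minimizer, the denominators in (2) stay away from zero, and
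$$F_{jjll}=-\frac{t^4}{8N}\sum_i(a_{ij}^0a_{il}^0)^2+o(t^4).$$
Hence every $B_{jl}$ is negative for small $t>0$, which proves (G2). ∎
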